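# A Sharp Converse to the Lipschitz Bound for Distributionally Robust Reconstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured distributionally robust optimization (DRO) trains a reconstruction operator against worst-case perturbations of the measurements. Van Maarschalkerwaart, Mukherjee, Brune and Carioni bounded its optimal value from above by a risk that penalizes the Lipschitz constant of the operator. We prove the converse. For quadratic loss and cost, their bound is at most twice the optimal value over all measurable reconstructions, for every data distribution, radius and dimension. The factor two is best possible, and it remains valid when the adversary is restricted to zero-mean noise. For loss and cost of any order $p\ge1$, we determine the best dimension-free factor $\kappa_p^p$. We find $\kappa_p=2^{1-1/p}$ for $p\ge2$. For $p<2$ this formula fails, and $\kappa_p$ is the value of an explicit problem in two scalar variables. For non-Euclidean norms, the best constant is comparable to the Lipschitz extension constant of the two spaces. The proofs combine a scalar dual formulation of structured DRO with reversible Markov chains on the data.

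## 1 Introduction

A learned reconstruction for an inverse problem is a map $G:Y\to X$ from measurements to signals, fitted to a distribution $\mu^*$ of training pairs. There are two common ways to protect it against changes in the measurement process. One can penalize its Lipschitz constant $L_G$, or one can minimize its worst-case risk over distributions close to $\mu^*$.

The structured DRO framework of van Maarschalkerwaart et al. [1] connects the two. Let $R(G)$ be the mean squared error under $\mu^*$. Let $I(G)$ be its worst case when the signals are kept fixed and the measurements are moved at a mean squared cost of at most $\varepsilon$. From a strong duality theorem, they derive their central estimate [1, Theorem 4.2]:
$$
\inf_G I(G)\le\inf_G\Big(\sqrt{R(G)}+L_G\sqrt\varepsilon\Big)^2. \tag{1}
$$

This leaves open whether a robust reconstruction can do much better than the right-hand side suggests. No reverse inequality holds for a fixed nonlinear $G$: a small, rapid oscillation makes $L_G$ arbitrarily large and hardly changes $I(G)$. A converse must therefore replace a given robust reconstruction by a different, Lipschitz one.

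We construct such a replacement and obtain
$$
\inf_G\big(R(G)+\varepsilon L_G^2\big)\le\inf_G I(G)\le\inf_G\Big(\sqrt{R(G)}+L_G\sqrt\varepsilon\Big)^2\le2\inf_G\big(R(G)+\varepsilon L_G^2\big).
$$
The second infimum may range over all Borel maps. Thus Tikhonov regularization of the Lipschitz constant solves the DRO problem within a factor of two, with no assumption on the prior, the forward operator or the training noise.

**Main contributions.**

1. We prove the converse of (1) in separable Hilbert spaces, for every order $p\ge1$, with the optimal constant (Theorems 4.1 and 5.1). The formula for the constant changes at $p=2$.
2. We prove converses for zero-mean noise, joint perturbations and Gaussian noise (Theorems 4.3, 4.5 and 6.1). They rest on a scalar dual for general convex structures, which needs no compactness, continuity or closedness (Theorem 3.2).
3. We show that, for general norms, a dimension-free converse holds exactly when Lipschitz maps can be extended with a dimension-free loss (Theorem 6.3).

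**Organization of the paper.** Section 2 describes the framework and Section 3 develops the duality tools. Section 4 proves the two-sided bounds, and Section 5 shows that the main constant is optimal. Section 6 treats Gaussian models and non-Euclidean norms. Three proofs are deferred to the appendix.

### 1.1 Related Work

Exact identities between Wasserstein DRO and regularization are known for linear predictors [5, 19, 20]. With a martingale constraint, robust linear regression becomes ridge regression [14]. For nonlinear models there are Lipschitz upper bounds [18], small-radius expansions [10], and estimates of the robust risk of a fixed model [8, 9]. In particular, Cranko et al. [9] control the slack of the order-one Lipschitz bound by the nonconvexity of the loss. We compare the two *optimal values*, at every radius and for vector-valued nonlinear maps. We are not aware of an earlier converse to (1) in this generality.

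Strong duality for transport balls is proved in [6], for compact structured problems in [1], and for conditional moment constraints on noncompact spaces in [7]. Our proof of Theorem 3.2 adapts the one-dimensional argument of Zhang, Yang and Gao [21]. Potentials defined by a supremum over measures also occur in weak optimal transport [13].

Two geometric works are closest to our method. Kramkov and Sîrbu [12] solve a quadratic backward martingale transport problem by duality with graphs of Lipschitz maps. Their theorem suggested our quadratic lower bound, and it offers another route to that bound in finite dimensions. From Ball's extension theorem [2] we take the dualization of Lipschitz constraints by Markov chains, the use of the resolvent, and the Markov type inequality (5). What we add is a family of square-root factorizations that turns these chains into admissible perturbations, together with examples showing that this family gives the exact constant. The examples use Schoenberg's Gaussian kernel embeddings [17].

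## 2 The Structured DRO Problem

We use the framework of [1]. Let $S$ be a Polish space, $\mu^*\in P(S)$ and $\varepsilon>0$. The cost $c:S\times S\to[0,\infty]$ and the loss $\ell(\cdot,G):S\to[0,\infty)$ are Borel.

A *structure* is a family $K=(K_s)_{s\in S}$ of subsets of $P(S)$. A $\mu^*$-measurable kernel $\pi:S\to P(S)$ is *admissible* if $\pi_s\in K_s$ for $\mu^*$-a.e. $s$. For $\nu\in P(S)$ write $c(s,\nu)=\int c(s,r)\,d\nu(r)$ and $\ell(\nu,G)=\int\ell(r,G)\,d\nu(r)$, and set
$$
C(\pi)=\int c(s,\pi_s)\,d\mu^*(s),\qquad I(\pi,G)=\int\ell(\pi_s,G)\,d\mu^*(s).
$$

**Definition 2.1.** The worst-case risk of $G$ is
$$
I_K(G)=\sup\{I(\pi,G):\pi\text{ admissible},\ C(\pi)\le\varepsilon\}.
$$
We call $K$ *regular* if each $K_s$ is convex, the graph $\{(s,\nu):\nu\in K_s\}$ is analytic, and some admissible kernel $\pi^0$ has $C(\pi^0)<\varepsilon$.

### 2.1 Perturbations of the Measurements

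Except in Theorem 6.3, $X$ and $Y$ are nonzero separable real Hilbert spaces. For $p\in[1,\infty)$, with conjugate exponent $q$, we take
$$
S=X\times Y,\qquad\ell((x,y),G)=\|G(y)-x\|^p,\qquad c(s,r)=\|s-r\|^p.
$$
With $R(G)=\int\|G(y)-x\|^p\,d\mu^*$, we compare three values in $[0,\infty]$:
$$
\mathsf V_K=\inf_{G\text{ Borel}}I_K(G),\qquad
\mathsf B=\inf_{F\text{ Lipschitz}}\big(R(F)^{1/p}+\varepsilon^{1/p}L_F\big)^p,\qquad
\mathsf T=\inf_{F\text{ Lipschitz}}\big(R(F)+\varepsilon L_F^p\big).
$$
Clearly $\mathsf T\le\mathsf B\le2^{p-1}\mathsf T$.

**Example 2.2.** In each of the following structures, $K_{(x,y)}$ consists of the measures $\delta_x\otimes\nu$ with $\nu\in P(Y)$ as specified.

(a) **Arbitrary perturbations, $K^{\rm all}$.** There is no restriction on $\nu$. This is the $P(Y|X)$ model of [1].

(b) **Perturbations within the data, $K^{\rm supp}$.** The measure $\nu$ is concentrated on the support of the marginal $\mu_Y^*$.

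(c) **Zero-mean noise, $K^0$.** The measure $\nu$ has a finite second moment and mean $y$.

(d) **Gaussian noise, $K^{\mathcal N}$.** Here $Y=\mathbb R^d$, and $\nu$ is a finite mixture of laws $\mathcal N(y,\Sigma)$ with $\Sigma\succ0$.

All four are regular. Their graphs are Borel images of Borel parameter sets. For $\pi^0$ one can take $\delta_s$ in (a)–(c) and a Gaussian with small covariance in (d).

If $K\subset K^{\rm all}$, then $\|F(v)-x\|\le\|F(y)-x\|+L_F\|v-y\|$ and Minkowski's inequality give
$$
I_K(F)\le\big(R(F)^{1/p}+\varepsilon^{1/p}L_F\big)^p,\qquad\text{hence}\quad\mathsf V_K\le\mathsf B. \tag{2}
$$
For $p=2$ this is (1). Since (2) uses only Lipschitz maps, our two-sided bounds also hold when $\mathsf V_K$ is defined over Lipschitz maps, as in [1].

## 3 Duality Theory

In the general setting of Definition 2.1, let $K$ be regular. For $\lambda\ge0$ define
$$
\phi_{\lambda,G}(s)=\sup\{\ell(\nu,G)-\lambda c(s,\nu):\nu\in K_s,\ c(s,\nu)<\infty\}.
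$$
This is the supremum of a Borel function over the sections of an analytic set, so it is universally measurable [4, Proposition 7.47]. It is bounded below almost everywhere by the integrable function $-\lambda c(s,\pi_s^0)$.

**Proposition 3.1 (Weak duality).** *For every $\lambda\ge0$, we have $I_K(G)\le\lambda\varepsilon+\int\phi_{\lambda,G}\,d\mu^*$.*

*Proof.* If $\pi$ is admissible and $C(\pi)\le\varepsilon$, then $\ell(\pi_s,G)\le\phi_{\lambda,G}(s)+\lambda c(s,\pi_s)$ almost everywhere. Integrate this inequality. ∎

**Theorem 3.2 (Strong duality).** *If $K$ is regular, then*
$$
I_K(G)=\min_{\lambda\ge0}\Big\{\lambda\varepsilon+\int\phi_{\lambda,G}\,d\mu^*\Big\}.
$$

The proof is in Appendix A. The general dual in [1, Section 3] involves an additional variable in $C(S\times S)$, and it assumes compact $S$, continuous loss and cost, and closed $K_s$. We assume an analytic graph and strict feasibility instead. Strict feasibility is automatic when $\delta_s\in K_s$ and $c(s,s)=0$.

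### 3.1 A Dual Criterion for Lipschitz Reconstructions

A *weighted graph* on points $s_i=(x_i,y_i)$, $1\le i\le N$, consists of masses $m_i>0$ with sum one and weights $w_{ij}=w_{ji}\ge0$. For $N$-tuples in a Hilbert space, put $\langle f,f'\rangle_m=\sum_im_i\langle f_i,f_i'\rangle$ and $|f|^2=\langle f,f\rangle_m$. Define
$$
(\Delta f)_i=\frac1{m_i}\sum_jw_{ij}(f_i-f_j),\qquad
\mathcal E(f)=\langle f,\Delta f\rangle_m=\sum_{i<j}w_{ij}\|f_i-f_j\|^2.
$$
The operator $\Delta$ is self-adjoint and nonnegative. Diagonalizing it shows that
$$
\mathcal D(f):=\langle f,\Delta(1+\Delta)^{-1}f\rangle_m=\min_z\big\{|z-f|^2+\mathcal E(z)\big\}, \tag{3}
$$
with minimizer $z=(1+\Delta)^{-1}f$.

The matrices $P_t=e^{-t\Delta}$ are stochastic and reversible with respect to $m$. The same is true of any average $Q$ of them, such as $(1+\Delta)^{-1}=\int_0^\infty e^{-t}P_t\,dt$. Hence $(m_iQ_{ij})$ is a probability distribution with both marginals equal to $m$, and
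$$
\sum_{i,j}m_iQ_{ij}\|f_i-f'_j\|^2=|f|^2-2\langle Qf,f'\rangle_m+|f'|^2. \tag{4}
$$
Taking $f'=f$ and using $1-e^{-t\omega}\le t\omega$, we obtain
$$
\sum_{i,j}m_i(P_t)_{ij}\|f_i-f_j\|^2\le2t\,\mathcal E(f), \tag{5}
$$
$$
\mathcal D(f)=\frac12\int_0^\infty e^{-t}\sum_{i,j}m_i(P_t)_{ij}\|f_i-f_j\|^2\,dt\le\mathcal E(f). \tag{6}
$$
When a graph is given, $\mathbf x$ and $\mathbf y$ denote the tuples $(x_i)$ and $(y_i)$. The next lemma is a variant of Ball's criterion [2].

**Lemma 3.3.** *Let $\emptyset\ne\Gamma\subset X\times Y$, $h:\Gamma\to[0,\infty)$ and $M\ge0$. Suppose that every weighted graph on points of $\Gamma$ satisfies*
$$
\mathcal D(\mathbf x)\le\sum_im_ih(s_i)+M^2\mathcal E(\mathbf y).
$$
*Then there is $F:Y\to X$ with $L_F\le M$ and $\|F(y)-x\|^2\le h(x,y)$ for all $(x,y)\in\Gamma$.*

*Proof.* Fix $s_1,\dots,s_N\in\Gamma$ and let $Z=(\operatorname{conv}\{x_i\})^N$. We claim that some $z\in Z$ makes all the convex functions
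$$
\|z_i-x_i\|^2-h(s_i),\qquad\|z_i-z_j\|^2-M^2\|y_i-y_j\|^2\quad(i<j)
$$
nonpositive. Otherwise, by the minimax theorem, a convex combination of them is positive throughout $Z$. Since $Z$ is compact, we may perturb its coefficients to be strictly positive. After rescaling, they define a weighted graph for which
$$
|z-\mathbf x|^2+\mathcal E(z)>\sum_im_ih(s_i)+M^2\mathcal E(\mathbf y)\qquad\text{for all }z\in Z.
$$
By (3), the point $z=(1+\Delta)^{-1}\mathbf x\in Z$ contradicts the hypothesis. This proves the claim.

The map $y_i\mapsto z_i$ is therefore well defined and $M$-Lipschitz. By Kirszbraun's theorem [3, Chapter 1], it extends to an $M$-Lipschitz map $Y\to X$.

Finally, consider the $M$-Lipschitz maps that satisfy the required bound at one fixed point of $\Gamma$. By Tychonoff's theorem and weak lower semicontinuity of the norm, they form a compact set for pointwise weak convergence. Each further point of $\Gamma$ imposes a closed condition, and any finitely many of these can be met. Hence all of them can be met. ∎

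To verify the criterion, we bound $\mathcal D(\mathbf x)$ by a reconstruction error. For $\theta\ge1$ and $\omega\ge0$, let
$$
g_\theta(\omega)=\Big(1-\frac{\omega}{\theta(1+\omega)}\Big)^{1/2}
=\exp\Big(-\frac12\int_0^\infty(1-e^{-\omega t})\,\frac{e^{-t}-e^{-t\theta/(\theta-1)}}{t}\,dt\Big).
$$
The equality is Frullani's formula, with $e^{-t\theta/(\theta-1)}$ read as zero for $\theta=1$. The density in the integral is nonnegative. The Lévy–Khintchine formula thus gives a random variable $T_\theta\ge0$ with
$$
\mathbb E\,e^{-\omega T_\theta/2}=g_\theta(\omega),\qquad\mathbb E\,T_\theta=1/\theta.
$$
For example, $T_1$ is the square of a standard normal variable. In particular, $Q_\theta:=g_\theta(\Delta)=\mathbb E\,P_{T_\theta/2}$ is an average of the matrices $P_t$.

**Lemma 3.4.** *For every weighted graph, every $\theta\ge1$ and every $z\in X^N$,*
$$
\mathcal D(\mathbf x)\le\theta\sum_{i,j}m_i(Q_\theta)_{ij}\|x_i-z_j\|^2.
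$$

*Proof.* By (4), the sum is at least $|\mathbf x|^2-|Q_\theta\mathbf x|^2$. Moreover, $\theta(1-Q_\theta^2)=\Delta(1+\Delta)^{-1}$. ∎

## 4 Two-Sided Bounds and Equivalence with Regularization

We first define the constant. For $\alpha,\beta,u\ge0$, let
$$
\psi(\alpha,u)=\begin{cases}(\alpha^{p/2}+u^{p/2})^{2/p},&1\le p<2,\\ \alpha+u,&p\ge2,\end{cases}
\qquad
\Psi(\alpha,\beta)=\inf_{\theta\ge1}\theta\,\mathbb E\,\psi(\alpha,\beta T_\theta).
$$
Both functions are concave, nondecreasing and positively homogeneous of degree one. The function $\Psi$ is upper semicontinuous, and $\alpha+\beta\le\Psi(\alpha,\beta)\le\psi(\alpha,\beta)$. Writing $\gamma=p/(2-p)$ for $p<2$, set
$$
\kappa_p=\begin{cases}\displaystyle\max_{\alpha,\beta\ge0,\ \alpha^\gamma+\beta^\gamma=1}\sqrt{\Psi(\alpha,\beta)},&1\le p<2,\\[2mm] 2^{1-1/p},&p\ge2.\end{cases} \tag{7}
$$

### 4.1 Perturbations in $P(Y|X)$

**Theorem 4.1 (Two-sided bound for perturbations in $P(Y|X)$).** *Let $p\ge1$, $\mu^*\in P(X\times Y)$ and $\varepsilon>0$. Every structure with $K^{\rm supp}\subset K\subset K^{\rm all}$ satisfies*
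$$
\kappa_p^{-p}\,\mathsf B\le\mathsf V_K\le\mathsf B.
$$
*For $p\ge2$, the stronger lower bound $\mathsf T\le\mathsf V_K$ holds.*

The structure $K$ itself need not be regular. The theorem includes perturbations confined to any closed set containing the training measurements. Its main ingredient is the following pointwise statement.

**Proposition 4.2 (Lipschitz replacement).** *There are $a_p,b_p\ge1$ with $\|(a_p,b_p)\|_q\le\kappa_p$, both equal to one for $p\ge2$, with the following property. Let $\emptyset\ne\Gamma\subset X\times Y$, $\phi:\Gamma\to[0,\infty)$ and $\lambda\ge0$. Suppose that $G:Y\to X$ satisfies*
$$
\|G(y')-x\|^p\le\phi(x,y)+\lambda\|y'-y\|^p\qquad\text{for all }(x,y),(x',y')\in\Gamma. \tag{8}
$$
*Then there is $F:Y\to X$ with $L_F\le b_p\lambda^{1/p}$ and $\|F(y)-x\|\le a_p\phi(x,y)^{1/p}$ on $\Gamma$.*

*Proof.* We choose the constants so that
$$
\Psi(\alpha,\beta)\le a_p^2\alpha+b_p^2\beta\qquad(\alpha,\beta\ge0). \tag{9}
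$$
For $p\ge2$, take $a_p=b_p=1$. For $p<2$, the concave homogeneous function $\Psi$ lies below the norm $\kappa_p^2\|\cdot\|_\gamma$. The Hahn–Banach theorem gives a linear function that lies above $\Psi$ on the quadrant and below this norm on $\mathbb R^2$. Its coefficients are at least one, and we call them $a_p^2$ and $b_p^2$. The exponent conjugate to $\gamma$ is $q/2$, so $\|(a_p,b_p)\|_q\le\kappa_p$.

Now fix a weighted graph on points of $\Gamma$, and put
$$
\alpha_i=\phi(s_i)^{2/p},\qquad\alpha=\sum_im_i\alpha_i,\qquad\beta=\lambda^{2/p}\mathcal E(\mathbf y).
$$
In both ranges of $p$, (8) implies
$$
\|x_i-G(y_j)\|^2\le\psi\big(\alpha_i,\lambda^{2/p}\|y_i-y_j\|^2\big).
$$
Jensen's inequality and (5) give, for every $t\ge0$,
$$
\sum_{i,j}m_i(P_{t/2})_{ij}\|x_i-G(y_j)\|^2\le\psi(\alpha,\beta t).
$$
Average over $t=T_\theta$, apply Lemma 3.4 with $z_j=G(y_j)$, and take the infimum over $\theta$. Together with (9), this yields
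$$
\mathcal D(\mathbf x)\le\Psi(\alpha,\beta)\le a_p^2\sum_im_i\alpha_i+b_p^2\lambda^{2/p}\mathcal E(\mathbf y).
$$
Lemma 3.3, with $h=a_p^2\phi^{2/p}$ and $M=b_p\lambda^{1/p}$, provides $F$. ∎

*Proof of Theorem 4.1.* The upper bound is (2). For the lower bound, let $G$ be Borel with $I_K(G)<\infty$. Theorem 3.2, applied to $K^{\rm supp}$, gives $\lambda\ge0$ and $\phi=\phi_{\lambda,G}$ with
$$
\lambda\varepsilon+\int\phi\,d\mu^*\le I_K(G). \tag{10}
$$
The set $\Gamma=\{(x,y):y\in\operatorname{supp}\mu_Y^*,\ \phi(x,y)<\infty\}$ has full measure. Testing the definition of $\phi$ with Dirac measures shows that $\phi\ge0$ on $\Gamma$ and that (8) holds.

Let $F$ be the map from Proposition 4.2. By Hölder's inequality and (10),
$$
R(F)^{1/p}+\varepsilon^{1/p}L_F\le a_p\Big(\int\phi\,d\mu^*\Big)^{1/p}+b_p(\lambda\varepsilon)^{1/p}\le\kappa_pI_K(G)^{1/p}.
$$
For $p\ge2$ we have $a_p=b_p=1$, so (10) also gives $R(F)+\varepsilon L_F^p\le I_K(G)$. Take the infimum over $G$. ∎

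### 4.2 Zero-Mean Perturbations

The perturbations used above may bias the measurements. Many noise models exclude such a bias, but the quadratic lower bound does not depend on it.

**Theorem 4.3 (Two-sided bound for zero-mean noise).** *If $p=2$ and $K^0\subset K\subset K^{\rm all}$, then*
$$
\mathsf T\le\mathsf V_K\le\mathsf B\le2\mathsf T.
$$

*Proof.* Only the first inequality needs proof. Let $I_K(G)<\infty$. Apply Theorem 3.2 to $K^0$ to obtain $\lambda$ and $\phi\ge0$ satisfying (10), and let $\Gamma=\{\phi<\infty\}$.

Given a weighted graph on points of $\Gamma$, put
$$
Q=Q_1=(1+\Delta)^{-1/2},\qquad\mathbf v=(1+\Delta)^{1/2}\mathbf y.
$$
The probability measure $\nu_i=\sum_jQ_{ij}\delta_{v_j}$ has mean $(Q\mathbf v)_i=y_i$. Hence $\delta_{x_i}\otimes\nu_i\in K^0_{s_i}$. By (4), the average cost of these perturbations is
$$
\sum_{i,j}m_iQ_{ij}\|y_i-v_j\|^2=|\mathbf v|^2-|\mathbf y|^2=\mathcal E(\mathbf y).
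$$
Lemma 3.4 and the definition of $\phi$ now give
$$
\mathcal D(\mathbf x)\le\sum_{i,j}m_iQ_{ij}\|x_i-G(v_j)\|^2\le\sum_im_i\phi(s_i)+\lambda\mathcal E(\mathbf y).
$$
By Lemma 3.3, there is $F$ with $L_F^2\le\lambda$ and $R(F)\le\int\phi\,d\mu^*$. Thus $\mathsf T\le I_K(G)$. ∎

**Corollary 4.4.** *Let $p=2$ and $\eta\ge0$. If $R(F)+\varepsilon L_F^2\le\mathsf T+\eta$, then*
$$
I_{K^{\rm all}}(F)\le2\min\{\mathsf V_{K^0},\mathsf V_{K^{\rm supp}}\}+2\eta.
$$

*Proof.* By (2), the left-hand side is at most $2(\mathsf T+\eta)$. Apply Theorems 4.1 and 4.3. ∎

In particular, knowing that the noise is unbiased can at most halve the optimal robust risk.

### 4.3 Perturbations in $P(X\times Y)$

The joint bound [1, Theorem 4.1] also has a converse.

**Theorem 4.5 (Two-sided bound for joint perturbations).** *If $p=2$ and $K_s=P(S)$ for all $s$, then*
$$
\mathsf T+\varepsilon\le\mathsf V_K\le\inf_F\Big(\sqrt{R(F)}+\sqrt{\varepsilon(1+L_F^2)}\Big)^2\le2(\mathsf T+\varepsilon).
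$$

*Proof.* The last inequality is elementary. The middle one is the bound of [1]. It follows like (2) from
$$
\|F(v)-u\|\le\|F(y)-x\|+\sqrt{1+L_F^2}\,\|(u,v)-(x,y)\|.
$$

For the first inequality, let $I_K(G)<\infty$, and take $\lambda$ and $\phi\ge0$ from Theorem 3.2. For all $(u,v)$,
$$
\|G(v)-u\|^2-\lambda\|u-x\|^2\le\phi(x,y)+\lambda\|v-y\|^2.
$$
Since $\phi$ is finite somewhere, letting $\|u\|\to\infty$ shows that $\lambda\ge1$. The inequality remains true with any $\lambda'>\lambda$ in place of $\lambda$. The supremum of its left-hand side over $u$ is then $\frac{\lambda'}{\lambda'-1}\|G(v)-x\|^2$. Rearranging and letting $\lambda'\downarrow\lambda$ gives
$$
\|G(v)-x\|^2\le\phi(x,y)+(\lambda-1)\|v-y\|^2.
$$
Proposition 4.2, on $\{\phi<\infty\}$, yields $F$ with $L_F^2\le\lambda-1$ and $R(F)\le\int\phi\,d\mu^*$. Hence $R(F)+\varepsilon(1+L_F^2)\le I_K(G)$. ∎

## 5 Comparison of the Bounds

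The upper bound in Theorem 4.1 is an equality when $\mu_Y^*$ is a Dirac measure. We now show that the lower bound cannot be improved either. It suffices to treat $K^{\rm all}$, since smaller structures have smaller risk.

**Theorem 5.1 (Optimality of the constant).** *Let $p\ge1$ and $0<\kappa<\kappa_p$. There are Euclidean spaces $X,Y$, a finitely supported $\mu^*$, a radius $\varepsilon>0$ and a Lipschitz map $G$ such that*
$$
\mathsf B>\kappa^pI_{K^{\rm all}}(G).
$$
*Moreover, $2^{1-1/p}<\kappa_p<\sqrt2$ for $1\le p<2$.*

*Proof for $p\ge2$.* Take $X=Y=\mathbb R$ and $\varepsilon=1/2$. For $M\ge1$, let $\mu^*$ be uniform on the four pairs
$$
(x,y)=(1,0),\ (-1,0),\ (0,M),\ (M,2M).
$$
Put $G(v)=(v-M)_+$. For the first two pairs, $|G(v)-x|\le\max\{1,|v-y|\}$. For the last two, $|G(v)-x|\le|v-y|$. Therefore $I_{K^{\rm all}}(G)\le\frac12+\varepsilon=1$.

On the other hand, convexity of $|\cdot|^p$ shows that every Lipschitz $F$ satisfies
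$$
R(F)\ge\frac12+\frac12\Big(\frac{M(1-L_F)_+}{2}\Big)^p.
$$
Fix $\eta\in(0,1)$. On maps with $L_F\le1-\eta$, this bound tends to infinity with $M$. All other maps satisfy $(R(F)^{1/p}+\varepsilon^{1/p}L_F)^p\ge(2-\eta)^p/2$. Hence $\liminf_{M\to\infty}\mathsf B\ge2^{p-1}=\kappa_p^p$. ∎

The case $p<2$ is proved in Appendix B. The examples there are noise-free linear inverse problems whose measurements form a high-dimensional cube.

**Remark 5.2.** For $p=1$, Appendix B reduces (7) to
$$
\kappa_1^2=\min_{\theta\ge1}\Bigg\{\frac{\theta+1}2+\sqrt{\frac{(\theta-1)^2}4+c_\theta^2}\Bigg\},\qquad
c_\theta=\sqrt{\frac2\pi}\int_0^{\pi/2}\frac{\cos^2t}{\sqrt{1-\theta^{-1}\sin^2t}}\,dt.
$$
Numerically, $\kappa_1\approx1.339$. No proof uses this numerical value.

## 6 Applications to Inverse Problems

### 6.1 Gaussian Measurement Noise

For noise-free training data, $K^{\mathcal N}$ is the convex hull of the Gaussian noise model of [1], without a cap on the covariance. Even this small class of perturbations forces Lipschitz regularization, up to a universal factor.

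**Theorem 6.1 (Gaussian noise).** *If $p=2$, $Y=\mathbb R^d$ and $K^{\mathcal N}\subset K\subset K^{\rm all}$, then*
$$
\frac{\mathsf T}{2\sqrt e}\le\mathsf V_K\le2\mathsf T.
$$

*Proof.* The upper bound follows from (2). Let $I_K(G)<\infty$, and apply Theorem 3.2 to $K^{\mathcal N}$ to obtain (10). Letting the covariance tend to zero shows that $\phi\ge0$.

We use Le Cam's two-point argument. For $s_i,s_j\in\{\phi<\infty\}$, let $\xi=y_i-y_j$ and $\Sigma=\frac12\xi\xi^{\top}+\eta\,\mathrm{Id}$ with $\eta>0$. Let $f_i,f_j$ be the densities of $\mathcal N(y_i,\Sigma)$ and $\mathcal N(y_j,\Sigma)$. By Cauchy–Schwarz,
$$
2\int\frac{f_if_j}{f_i+f_j}\ge\Big(\int\sqrt{f_if_j}\Big)^2=e^{-\xi^\top\Sigma^{-1}\xi/4}\ge e^{-1/2}.
$$
Pointwise on $Y$, we also have
$$
\frac{f_if_j}{f_i+f_j}\|x_i-x_j\|^2\le f_i\|G-x_i\|^2+f_j\|G-x_j\|^2.
$$
The integral of the right-hand side is at most $\phi(s_i)+\phi(s_j)+2\lambda\operatorname{tr}\Sigma$. Letting $\eta\downarrow0$ gives
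$$
\|x_i-x_j\|^2\le2\sqrt e\,\big(\phi(s_i)+\phi(s_j)+\lambda\|y_i-y_j\|^2\big).
$$
By (6), every weighted graph on such points satisfies
$$
\mathcal D(\mathbf x)\le2\sqrt e\,\Big(\sum_im_i\phi(s_i)+\lambda\mathcal E(\mathbf y)\Big).
$$
Lemma 3.3 and (10) give $\mathsf T\le2\sqrt e\,I_K(G)$. ∎

### 6.2 Linear Problems with Gaussian Data

For Gaussian data, the lower bound of Theorem 4.3 is exact. The identity of [14] between martingale DRO and Tikhonov regularization then extends to the optimum over all nonlinear reconstructions.

**Corollary 6.2.** *Let $p=2$, let $X,Y$ be finite-dimensional, and let $\mu^*$ be Gaussian with nondegenerate marginal $\mu_Y^*$. Then $\mathsf V_{K^0}=\mathsf T$, and both infima can be restricted to affine maps.*

*Proof.* Given a Lipschitz $F$, let $\bar F$ be its orthogonal projection onto the affine maps in $L^2(\mu_Y^*;X)$. Since $\mathbb E[x\mid y]$ is affine, $R(\bar F)\le R(F)$. Gaussian integration by parts shows that the linear part of $\bar F$ is $\int DF\,d\mu_Y^*$. Hence $L_{\bar F}\le L_F$.

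For an affine map and zero-mean noise, the cross term in the squared error vanishes. Therefore
$$
I_{K^0}(\bar F)\le R(\bar F)+\varepsilon L_{\bar F}^2\le R(F)+\varepsilon L_F^2.
$$
Take the infimum over $F$ and apply Theorem 4.3. ∎

### 6.3 Non-Euclidean Norms

Let $X,Y$ now be nonzero finite-dimensional normed spaces, where moving $y$ to $v$ costs $\|v-y\|^p$. Let $\kappa_p(Y,X)$ be the least $\kappa$ such that $\mathsf B\le\kappa^p\mathsf V_{K^{\rm all}}$ for all $\mu^*$ and $\varepsilon$. Let $\operatorname{ext}(Y,X)$ be the least $M$ such that every $1$-Lipschitz map from a subset of $Y$ to $X$ has an $M$-Lipschitz extension to $Y$.

**Theorem 6.3 (General norms).** *For every $p\ge1$,*
$$
\tfrac12\operatorname{ext}(Y,X)\le\kappa_p(Y,X)\le9\operatorname{ext}(Y,X).
$$

The proof is in Appendix C. For $Y=\ell_a^d$ and $X=\ell_b^n$ with $1<b\le2\le a<\infty$, the extension constant is bounded independently of $d$ and $n$ [15]. The converse is therefore dimension-free for these norms.

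In contrast, extension constants from finite metric spaces into Euclidean spaces are unbounded [11], and every finite metric space embeds isometrically into some $\ell_\infty^d$. With the maximum norm on measurements and the Euclidean norm on signals, the Lipschitz bound can thus exceed the DRO value by an arbitrarily large factor.

## 7 Conclusion

In Hilbert spaces, the Lipschitz bound of [1] determines the optimal robust risk up to a factor of two. For order $p$, the best factor is $\kappa_p^p$. Similar equivalences hold for zero-mean, Gaussian and joint perturbations, and for other norms they are governed by Lipschitz extension.

The replacement map need not belong to a prescribed network architecture, so the results concern optimization over all Lipschitz maps. We have not optimized the constants in Theorems 6.1 and 6.3, and we have not treated perturbations of the prior alone.

## References

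[1] F. van Maarschalkerwaart, S. Mukherjee, C. Brune and M. Carioni, *A distributionally robust framework for learned reconstructions in inverse problems*, arXiv:2606.30230, 2026.

[2] K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geom. Funct. Anal. 2 (1992), 137–172.

[3] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, AMS, 2000.

[4] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[5] J. Blanchet, Y. Kang and K. Murthy, *Robust Wasserstein profile inference and applications to machine learning*, J. Appl. Probab. 56 (2019), 830–857.

[6] J. Blanchet and K. Murthy, *Quantifying distributional model risk via optimal transport*, Math. Oper. Res. 44 (2019), 565–600.

[7] L. L. Chen and J. Roth, *Repair-based duality for distributionally robust optimization via conditional-moment optimal transport*, arXiv:2603.20503.

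[8] H. T. M. Chu, *Concave certificates: geometric framework for distributionally robust risk and complexity analysis*, arXiv:2601.01311.

[9] Z. Cranko, Z. Shi, X. Zhang, R. Nock and S. Kornblith, *Generalised Lipschitz regularisation equals distributional robustness*, arXiv:2002.04197.

[10] R. Gao, X. Chen and A. J. Kleywegt, *Wasserstein distributionally robust optimization and variation regularization*, arXiv:1712.06050.

[11] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984), 189–206.

[12] D. Kramkov and M. Sîrbu, *Backward martingale transport and Fitzpatrick functions in pseudo-Euclidean spaces*, arXiv:2209.04664.

[13] M. Kupper, M. Nendel and A. Sgarabottolo, *Risk measures based on weak optimal transport*, preprint, 2023.

[14] J. Li, S. Lin, J. Blanchet and V. A. Nguyen, *Tikhonov regularization is optimal transport robust under martingale constraints*, arXiv:2210.01413.

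[15] A. Naor, Y. Peres, O. Schramm and S. Sheffield, *Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces*, Duke Math. J. 134 (2006), 165–197.

[16] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed., De Gruyter, 2012.

[17] I. J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. of Math. 39 (1938), 811–841.

[18] S. Shafiee, L. Aolaritei, F. Dörfler and D. Kuhn, *Nash equilibria, regularization and computation in optimal transport-based distributionally robust optimization*, arXiv:2303.03900.

[19] S. Shafieezadeh-Abadeh, D. Kuhn and P. Mohajerin Esfahani, *Regularization via mass transportation*, arXiv:1710.10016.

[20] Q. Wu, J. Y.-M. Li and T. Mao, *On generalization and regularization via Wasserstein distributionally robust optimization*, arXiv:2212.05716.

[21] L. Zhang, J. Yang and R. Gao, *A simple and general duality proof for Wasserstein distributionally robust optimization*, arXiv:2205.00362.

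## Appendix A. Proof of Theorem 3.2

By Proposition 3.1, we may assume $I_K(G)<\infty$. Let $W(t)$ be the worst-case risk with budget $t$, defined on the interval of feasible budgets. This interval contains $\varepsilon$ in its interior.

Mixing kernels shows that $W$ is concave. It is also nonnegative and nondecreasing. Being finite at the interior point $\varepsilon$, it is finite everywhere and has a supergradient $\lambda\ge0$ at $\varepsilon$. Consequently, every admissible $\pi$ of finite cost satisfies
$$
I(\pi,G)-\lambda C(\pi)\le I_K(G)-\lambda\varepsilon. \tag{11}
$$

Write $\phi=\phi_{\lambda,G}$. A Borel function on an analytic set admits universally measurable approximate maximizers along its sections [4, Proposition 7.50]. Thus, for each $k\ge1$, there is an admissible kernel $\pi^k$ such that, almost everywhere,
$$
c(s,\pi_s^k)<\infty,\qquad\ell(\pi_s^k,G)-\lambda c(s,\pi_s^k)\ge\min\{\phi(s),k\}-1/k.
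$$
Use $\pi^k$ on $A_n=\{s:c(s,\pi_s^k)\le n\}$ and $\pi^0$ elsewhere. The resulting kernel has finite cost, so (11) gives
$$
\int_{A_n}\big(\min\{\phi,k\}-1/k\big)\,d\mu^*-\lambda\int_{S\setminus A_n}c(s,\pi_s^0)\,d\mu^*\le I_K(G)-\lambda\varepsilon.
$$
Let $n\to\infty$ by dominated convergence, and then $k\to\infty$ by monotone convergence. Both steps use the integrable lower bound on $\phi$. We obtain $\lambda\varepsilon+\int\phi\,d\mu^*\le I_K(G)$, and Proposition 3.1 gives equality. ∎

## Appendix B. Proof of Theorem 5.1 for $1\le p<2$

### B.1 Properties of the Constant

Fix $\alpha,\beta>0$. The function $u\mapsto\psi(\alpha,u)$ is nonnegative and continuous on $[0,\infty)$. Its analytic continuation maps the upper half-plane into itself, because $\arg(\alpha^{p/2}+u^{p/2})\in(0,p\pi/2)$ there. Such a function is a complete Bernstein function [16, Theorem 6.2]. Its value at zero is $\alpha$ and its slope at infinity is one. Hence
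$$
\psi(\alpha,u)=\alpha+u+\int_{(0,\infty)}(1-e^{-\omega u/2})\,d\varrho(\omega) \tag{12}
$$
for a nonzero positive measure $\varrho$ with $\int\min\{1,\omega\}\,d\varrho<\infty$.

Abbreviate $k(\omega)=\beta\omega/(1+\beta\omega)$ and $g(\omega)=g_\theta(\beta\omega)$, so that $k=\theta(1-g^2)$. Then
$$
\theta\,\mathbb E\,\psi(\alpha,\beta T_\theta)=\theta\alpha+\beta+\int\theta(1-g)\,d\varrho,\qquad\frac k2\le\theta(1-g)\le k. \tag{13}
$$
It follows that $\Psi(\alpha,\beta)\ge\alpha+\beta+\frac12\int k\,d\varrho>\alpha+\beta$. Taking $\alpha=\beta=2^{-1/\gamma}$ gives $\kappa_p>2^{1-1/p}$.

Since $\Psi(1,0)=\Psi(0,1)=1$, a maximizer in (7) has $\alpha,\beta>0$. At that point, strict concavity in (12) and Hölder's inequality give
$$
\kappa_p^2\le\mathbb E\,\psi(\alpha,\beta T_1)<\psi(\alpha,\beta)\le2^{2/p-1/\gamma}=2.
$$

For $p=1$, the first expression in (13) equals $\theta\alpha+\beta+2\sqrt{\alpha\beta}\,c_\theta$, where
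$$
c_\theta=\theta\,\mathbb E\sqrt{T_\theta}=\frac{\theta}{\sqrt{2\pi}}\int_0^\infty(1-g_\theta(\omega))\,\omega^{-3/2}\,d\omega.
$$
Integration by parts and the substitution $\omega=\tan^2t$ give the integral in Remark 5.2. Since $\theta(1-g)=\theta-\sqrt{\theta(\theta-k)}$ is convex in $\theta$, the minimax theorem allows us to exchange the maximum and the infimum in (7). The maximum over $\alpha+\beta=1$ is the largest eigenvalue of $\left(\begin{smallmatrix}\theta&c_\theta\\c_\theta&1\end{smallmatrix}\right)$. This proves the formula in that remark.

### B.2 Extremal Examples

Suppose that $\mathsf B\le\kappa^pI_{K^{\rm all}}(G)$ for all Euclidean spaces, finitely supported data, radii and Lipschitz maps $G$. We show that
$$
\Psi(\alpha,\beta)\le\kappa^2\|(\alpha,\beta)\|_\gamma\qquad\text{for all }\alpha,\beta>0. \tag{14}
$$
This implies $\kappa\ge\kappa_p$, which proves the theorem.

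**Step 1: parameters.** Fix $\alpha,\beta,\eta>0$. Let $\varrho_0$ be the restriction of $\varrho$ to a compact subinterval of $(0,\infty)$, chosen so that $\int k\,d(\varrho-\varrho_0)\le\eta$. The function
$$
J(\theta)=\int\frac{(1-g)^2}{2g}\,d\varrho_0
$$
is continuous on $[1,\infty)$ and tends to zero at infinity. If $J(1)\le\alpha$, take $\theta=1$. Otherwise choose $\theta$ with $J(\theta)=\alpha$. In both cases, there is $\sigma\ge0$ with
$$
J(\theta)+\sigma^2=\alpha,\qquad\theta\sigma^2=\sigma^2. \tag{15}
$$

**Step 2: data and a robust reconstruction.** Let $Y=\mathbb R^n$ and $C_n=\{\pm\frac12n^{-1/4}\}^n$. Consider the real Hilbert space
$$
\mathbb R^n\oplus\mathbb R^{C_n}\oplus L^2\big(\varrho_0\otimes\mathcal N(0,\mathrm{Id}_n);\mathbb C\big).
$$
Let $(e_y)$ be the standard basis of the second summand, and put $\Phi_v(\omega,\xi)=e^{i\sqrt\omega\langle\xi,v\rangle}$. For $y\in C_n$ and $v\in Y$, define
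$$
x(y)=\big(y,\ \sigma e_y,\ \Phi_y/\sqrt{2g}\big),\qquad\widetilde G(v)=\big(v,\ 0,\ \sqrt{g/2}\,\Phi_v\big).
$$
The map $\widetilde G$ is Lipschitz because $\int\omega\,d\varrho_0<\infty$. With $u=\|v-y\|^2$, equations (15) and (12) give
$$
\begin{aligned}
\|\widetilde G(v)-x(y)\|^2&=u+\sigma^2+\int\Big(\frac g2+\frac1{2g}-e^{-\omega u/2}\Big)\,d\varrho_0\\
&=\alpha+u+\int(1-e^{-\omega u/2})\,d\varrho_0\ \le\ \psi(\alpha,u).
\end{aligned}
$$

Let $X$ be the finite-dimensional span of the vectors $x(y)$, and let $G$ be the orthogonal projection of $\widetilde G$ onto $X$. Let $\mu^*$ be uniform on the pairs $(x(y),y)$. Then $\|G(v)-x(y)\|^p\le\alpha^{p/2}+\|v-y\|^p$, so
$$
I_{K^{\rm all}}(G)\le\alpha^{p/2}+\varepsilon\qquad\text{for every }\varepsilon>0. \tag{16}
$$

**Step 3: a Lipschitz fit.** Let $\mathcal C$ be the set of pairs $(a,b)$ for which some $F$ has $R(F)^{1/p}\le a\sqrt\alpha$ and $L_F\le b$. This is a convex, upward closed subset of the quadrant. Our assumption and (16) imply
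$$
\inf_{(a,b)\in\mathcal C}(t_1a+t_2b)\le\kappa\|(t_1,t_2)\|_p
$$
for $t_1=\sqrt\alpha$ and $t_2=\varepsilon^{1/p}$. By homogeneity and monotonicity, this holds for all $t_1,t_2\ge0$.

For $\kappa'>\kappa$, the set $\mathcal C$ must therefore meet the open $\ell^q$-ball of radius $\kappa'$. Otherwise a separating functional, whose coefficients are necessarily nonnegative, would violate the last inequality. Choose $(a,b)$ in the intersection and a corresponding map $F$.

Each coordinatewise sign change $\tau$ of $C_n$ preserves the Gram matrix of the vectors $x(y)$. It thus induces a linear isometry $U_\tau$ of $X$ with $U_\tau x(y)=x(\tau y)$. Define
$$
z(y)=2^{-n}\sum_\tau U_\tau^{-1}F(\tau y).
$$
This map is $b$-Lipschitz. Since the sign changes act simply transitively on $C_n$, every $y\in C_n$ satisfies
$$
\|z(y)-x(y)\|\le2^{-n}\sum_{y'\in C_n}\|F(y')-x(y')\|\le R(F)^{1/p}\le a\sqrt\alpha.
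$$

Give $C_n$ uniform masses, and give each edge of the cube the weight $2^{1-n}\beta/\sqrt n$. All other weights are zero. There are $n2^{n-1}$ edges, each of squared length $n^{-1/2}$, so $\mathcal E(\mathbf y)=\beta$. By (3) and Hölder's inequality,
$$
\mathcal D(\mathbf x)\le a^2\alpha+b^2\beta\le(\kappa')^2\|(\alpha,\beta)\|_\gamma. \tag{17}
$$

**Step 4: the high-dimensional limit.** The stationary chain $(Z_t)$ with transition matrices $P_t$ flips each coordinate independently at rate $2\beta/\sqrt n$. Hence $\sqrt n\,\|Z_t-Z_0\|^2$ is binomial with parameters $n$ and $(1-e^{-4\beta t/\sqrt n})/2$. By Chebyshev's inequality, $\|Z_t-Z_0\|^2\to2\beta t$ in probability as $n\to\infty$.

For $y,y'\in C_n$ and $u=\|y-y'\|^2$, we have
$$
\frac12\|x(y)-x(y')\|^2=\frac u2+\sigma^2\mathbf 1_{u>0}+\int\frac{1-e^{-\omega u/2}}{2g}\,d\varrho_0.
$$
The right-hand side is independent of $n$ and continuous for $u>0$. Equation (6) and Fatou's lemma give
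$$
\liminf_{n\to\infty}\mathcal D(\mathbf x)\ge\beta+\sigma^2+\int\frac k{2g}\,d\varrho_0.
$$
Now use the identity $\frac k{2g}=\theta\frac{(1-g)^2}{2g}+\theta(1-g)$. By (15), the right-hand side equals
$$
\beta+\theta\alpha+\int\theta(1-g)\,d\varrho_0.
$$
By (13) and the choice of $\varrho_0$, this is at least $\Psi(\alpha,\beta)-\eta$. Combining it with (17), and letting $\eta\downarrow0$ and $\kappa'\downarrow\kappa$, proves (14). ∎

## Appendix C. Proof of Theorem 6.3

Write $M=\operatorname{ext}(Y,X)$. We have $1\le M<\infty$, since maps into $X$ can be extended coordinatewise.

**Upper bound.** We use a variable-radius version of the classical method of restricting a map to a net and extending it (compare [3, Chapter 2]). Let $I_{K^{\rm all}}(G)<\infty$, and take $\lambda$ and $\phi$ from Theorem 3.2. Put $\Lambda=\lambda^{1/p}$.

Consider finitely many points $s_i$ with $h_i=\phi(s_i)^{1/p}<\infty$. Inequality (8) holds for these points. Comparing $x_i$ and $x_j$ with $G(y_i)$ gives
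$$
\|x_i-x_j\|\le h_i+h_j+\Lambda\|y_i-y_j\|.
$$
Process the points in order of increasing $h_i$. Keep $i$ if $\Lambda\|y_i-y_j\|>h_i$ for every previously kept $j$. On the kept points, $y_i\mapsto x_i$ is $3\Lambda$-Lipschitz. Extend it to a map $F$ with $L_F\le3M\Lambda$.

For a discarded $i$, there is a kept $j$ with $h_j\le h_i$ and $\Lambda\|y_i-y_j\|\le h_i$. Therefore
$$
\|F(y_i)-x_i\|\le3Mh_i+3h_i\le6Mh_i.
$$
The compactness argument of Lemma 3.3 now gives a single $3M\Lambda$-Lipschitz map $F$ with $\|F(y)-x\|\le6M\phi(x,y)^{1/p}$ wherever $\phi$ is finite. Hence
$$
\mathsf B^{1/p}\le6M\Big(\int\phi\,d\mu^*\Big)^{1/p}+3M(\lambda\varepsilon)^{1/p}\le9M\,I_{K^{\rm all}}(G)^{1/p}.
$$

**Lower bound.** Write $\kappa=\kappa_p(Y,X)$. Let $D\subset Y$ be finite and nonempty, and let $f:D\to X$ be $1$-Lipschitz. Take $\mu^*$ uniform on the pairs $(f(y),y)$. Define $G(v)$ as the value of $f$ at a point of $D$ nearest to $v$, breaking ties in a fixed order. Then $G$ is Borel and $\|G(v)-f(y)\|\le2\|v-y\|$ for $y\in D$. Thus $\mathsf V_{K^{\rm all}}\le2^p\varepsilon$.

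Taking $\varepsilon=t^p$, we obtain Lipschitz maps $F_t$ with
$$
R(F_t)^{1/p}+tL_{F_t}\le(2\kappa+t)\,t.
$$
As $t\downarrow0$, these maps converge to $f$ on $D$. By the Arzelà–Ascoli theorem, a subsequence converges to a $2\kappa$-Lipschitz extension of $f$. The compactness argument of Lemma 3.3 passes from finite sets $D$ to arbitrary subsets of $Y$. Hence $M\le2\kappa$. ∎
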